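# Joint asymptotics for quantile and expected shortfall under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the joint law of the empirical $\alpha$-quantile and the empirical expected shortfall without any assumption on the distribution of the i.i.d. observations. In the approximating law both estimators are monotone functions of one normal variable, and an independent infinitely divisible variable is added to the expected shortfall. With $N=n\alpha(1-\alpha)$, the error in Kolmogorov distance is at most $C(\log N/N)^{1/4}$ for an absolute constant $C$, and no law of this form achieves a better order. For a fixed distribution with mass below the quantile and a lower-tail moment of order $r\in[1,2]$, the error is $O(n^{-r/4})$, again with optimal exponent. In particular, the joint limit theorem of Zwingmann and Holzmann (2016) is sharpened to an approximation with error $O(n^{-1/2})$ that needs no regularity at the quantile. We deduce all joint limit laws when distribution and level may vary with $n$, and necessary and sufficient conditions for joint convergence when they are fixed.

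## 1 Introduction

The value-at-risk of a profit-and-loss distribution $F$ is its quantile $q_\alpha$, and the expected shortfall (ES) is the average of the quantiles below level $\alpha$. The two are usually estimated from the same sample, so statements about both require the joint law of the estimators.

The limit laws of the empirical quantile were found by Smirnov (1952); see also Knight (2002). They depend on the local behaviour of $F$, and a limit need not exist.

The empirical ES is a sum trimmed on one side. Stigler (1973) showed that a trimmed mean is asymptotically normal exactly when the quantiles at which one trims are unique. Gribkova, Wang and Zitikis (2025) treat the normal case under general sampling schemes, Beare and Kaji (2026) characterise $\sqrt n$-convergence of the integrated quantile process, and Linton and Xiao (2013) obtain stable limits under infinite variance. For fixed $F$ the marginal limit problem was solved by Csörgő, Haeusler and Mason (1991), who describe all subsequential limits of sums of extreme order statistics. For sums trimmed at both ends, Griffin and Pruitt (1989) found limits built from convex functions of normal variables, and Gribkova and Helmers (2011) give Berry–Esseen bounds when there is a positive density at the trimming points.

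The joint law was studied by Zwingmann and Holzmann (2016), cited below as ZH. Their main result, Theorem 4, gives joint convergence for fixed $F$ and $\alpha$ under three conditions: $F$ is continuous and strictly increasing at $q_\alpha$, it satisfies Smirnov's local scaling condition, and its lower tail has a second moment. Ipsen, Maller and Resnick (2018) prove related joint limit theorems for a trimmed subordinator and its $r$-th largest jump under extreme value conditions. Neither result comes with a rate.

Here we remove all three conditions and determine the rate. The limit in ZH has the form $(g(Z),H(Z)+S)$, with $Z$ normal, $g$ and $H$ monotone, and $S$ independent of $Z$. We show that the finite-sample law is close to a law of this form, uniformly over all distributions and levels, and we find the exact order of the worst-case error, including its logarithmic factor. This is an analogue for the pair of estimators of Kolmogorov's (1956) uniform limit theorem for sums. It applies equally when no limit law exists.

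Section 2 introduces the estimators and the approximating laws. Section 3 contains the error bounds and the resulting limit theory. In Section 4 we account for a slow convergence observed in the simulations of ZH. Section 5 concludes, and Section 6 contains the proofs.

We use the following notation. The variable $Y$ has distribution function $F$ and left-continuous quantile function $Q$, and $Y_-=\max(-Y,0)$. The variable $Z$ is standard normal, $V,V_1,V_2,\dots$ are uniform on $(0,1)$, and all of these are independent of each other and of the sample. For random variables or random vectors in $\mathbb R^2$, $\rho$ is the supremum distance between their distribution functions. It does not increase when the same independent vector is added to both arguments, and probabilities of rectangles differ by at most $4\rho$. We write $\Rightarrow$ for convergence in distribution. Positive constants $c,C$ may change from line to line.

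## 2 Representing the estimators of quantile and expected shortfall

Let $q_\alpha=Q(\alpha)$ and, if $\mathbb EY_-<\infty$, let $es_u=u^{-1}\int_0^uQ(s)\,ds$. For a sample size $n$ and a level $\alpha\in(0,1)$ put
$$k=\lceil n\alpha\rceil,\qquad m=k-1,\qquad \vartheta=n\alpha-m\in(0,1],\qquad N=n\alpha(1-\alpha).$$
We assume $N\ge100$ throughout. Write the observations as $X_i=Q(U_i)$ with independent uniform $U_1,\dots,U_n$, and denote order statistics by $X_{i:n}$ and $U_{i:n}$. The estimators are
$$\widehat q=X_{k:n},\qquad \widehat{es}=\frac1{n\alpha}\Big(\sum_{i=1}^mX_{i:n}+\vartheta X_{k:n}\Big)=\frac1{n\alpha}\int_0^{n\alpha}X_{\lceil t\rceil:n}\,dt. \tag{1}$$
Since $\widehat{es}=\widehat q-(n\alpha)^{-1}\sum_i(\widehat q-X_i)_+$, these are the minimum contrast estimators of ZH (their Proposition 1).

Let $B=U_{k:n}$. Its normal counterpart is
$$T=u_n(Z),\qquad u_n(z)=\alpha+\frac{\sqrt N}{n}\max\Big(-\frac{\sqrt N}2,\ \min\Big(z,\frac{\sqrt N}2\Big)\Big).$$
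The truncation only serves to keep $T$ in $[\alpha/2,(1+\alpha)/2]$. We collect some standard facts.

**Proposition 1.** *The following hold with absolute constants.*

*a. The ratios $U_{i:n}/B$, $i\le m$, are independent of $B$ and are distributed as the order statistics of $V_1,\dots,V_m$. Hence, given $B=u$, the pair $(\widehat q,n\alpha\,\widehat{es})$ is distributed as $\big(Q(u),\sum_{i\le m}Q(uV_i)+\vartheta Q(u)\big)$.*

*b. The variable $Z_B=n(B-\alpha)/\sqrt N$ satisfies $\rho(Z_B,Z)\le C/\sqrt N$. For large $N$ its density lies between $ce^{-2z^2}$ and $C$ on $|z|\le\sqrt N/2$.*

*c. If $h$ is non-decreasing and $S$ is independent of $(B,T)$, then*
$$\rho\big((Q(B),h(B)+S),(Q(T),h(T)+S)\big)\le C/\sqrt N.$$

In part a, the whole conditional law of $\widehat{es}$ depends on $u$. We shall show that this dependence can be reduced to a shift. Call a law on $\mathbb R^2$ *decoupled* if it is the law of
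$$\big(g(Z),\,H(Z)+S\big)$$
for non-decreasing $g,H:\mathbb R\to\mathbb R$ and some $S$ independent of $Z$. We write $\rho\big((\widehat q,\widehat{es}),\mathcal D\big)$ for the distance to the class $\mathcal D$ of all decoupled laws.

## 3 Joint approximation and limit theory for quantile and expected shortfall

We begin with the approximation that is valid for every $F$. Set
$$\ell=\big\lceil\sqrt{N\log N}\big\rceil,\qquad \alpha_0=\alpha-\ell/n,\qquad \nu=\mathbb E\,Q\big(\alpha_0[V]_\ell\big),$$
where $[v]_\ell$ is the point of $[1/\ell,1-1/\ell]$ nearest to $v$. Thus $\nu$ is a Winsorized ES at level $\alpha_0$, and it is always finite. Define
$$h(u)=\nu+\frac1u\int_{\alpha_0}^{u\vee\alpha_0}\big(Q(s)-\nu\big)\,ds,\qquad S=\frac1{n\alpha}\sum_{i=1}^m\big(Q(\alpha_0V_i)-\nu\big). \tag{2}$$
The function $h$ is non-decreasing, so $(Q(T),h(T)+S)$ is decoupled. Our main result is the following.

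**Theorem 2.** *There are absolute constants $C,c,N_0$ with the following properties.*

*a. For every distribution function $F$ and all $n$ and $\alpha$,*
$$\rho\Big((\widehat q,\widehat{es}),\ \big(Q(T),\,h(T)+S\big)\Big)\le C\Big(\frac{\log N}{N}\Big)^{1/4}.$$
*The same bound holds with a suitable infinitely divisible variable in place of $S$.*

*b. For all $n$ and $\alpha$ with $N\ge N_0$ there is an $F$ with bounded support such that*
$$\rho\big((\widehat q,\widehat{es}),\mathcal D\big)\ge c\Big(\frac{\log N}{N}\Big)^{1/4}.$$

**Remark.** If $\nu$ is replaced by $es_{\alpha_0}$, then $h(u)$ becomes $es_u$ for $u\ge\alpha_0$. This choice cannot work uniformly. A loss too rare to appear in the sample can make the slope of $u\mapsto es_u$ arbitrarily large while hardly affecting the law of the estimators.

For a fixed distribution the rate improves with the moments of the lower tail. The moment condition of ZH is the following.

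**Assumption [B]:** $\mathbb EY_-^2<\infty$.

Let $w=F(-\sqrt n)$, with $n$ so large that $w<\alpha/2$, and define
$$\widetilde h(u)=\frac1{u-w}\int_w^uQ(s)\,ds\quad(u\ge\alpha/2),\qquad \widetilde S=\frac1{n\alpha}\sum_{i=1}^m\big(Q(\alpha V_i)-\widetilde h(\alpha)\big).$$
For $u<\alpha/2$ put $\widetilde h(u)=\widetilde h(\alpha/2)$. Then $\widetilde h$ is non-decreasing.

**Theorem 3.** *Fix $\alpha\in(0,1)$.*

*a. For every fixed $F$ with $P(Y<q_\alpha)>0$,*
$$\rho\Big((\widehat q,\widehat{es}),\ \big(Q(T),\,\widetilde h(T)+\widetilde S\big)\Big)=O\bigg(\sqrt{\frac{1+\mathbb E\min(Y_-^2,n)}{n}}\bigg). \tag{3}$$
*The right side always tends to zero, and it is $O(n^{-r/4})$ if $\mathbb EY_-^r<\infty$ for some $r\in(0,2]$. Again $\widetilde S$ may be replaced by an infinitely divisible variable. Under [B] one may also take $w=0$, and then*
$$\rho\Big((\widehat q,\widehat{es}),\ \big(Q(T),\,es_T+\widetilde S\big)\Big)=O(n^{-1/2}). \tag{4}$$

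*b. For every $r\in[1,2]$ there is an $F$ with $\mathbb E|Y|^r<\infty$, and with a positive constant density near $q_\alpha$, such that*
$$\rho\big((\widehat q,\widehat{es}),\mathcal D\big)\ge c\,n^{-r/4}(\log n)^{-7}\qquad\text{for infinitely many }n.$$

**Remark.** Together with Theorem 2, this shows that the best exponent under a lower-tail moment of order $r\le2$ is $\max(r,1)/4$. The bound (4) needs no third moment, and it allows atoms and gaps at the quantile.

Because Theorem 2 is uniform, it identifies the possible limits when both $F$ and $\alpha$ vary with $n$. For $a_n,b_n>0$ and real $c_n,d_n$ consider
$$\big(a_n(\widehat q-c_n),\ b_n(\widehat{es}-d_n)\big). \tag{5}$$

**Theorem 4.** *Let $\alpha=\alpha_n$ satisfy $N\to\infty$. A law on $\mathbb R^2$ with non-degenerate first marginal is a subsequential limit of (5), for some distribution functions $F_n$ and some norming constants, if and only if it is the law of*
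$$\Big(g(Z),\ \int_0^Z\big(\kappa+\lambda g(z)\big)\,dz+S_\infty\Big). \tag{6}$$
*Here $g$ is non-decreasing and non-constant, the constants satisfy $\lambda\ge0$ and $\kappa+\lambda g\ge0$, and $S_\infty$ is independent of $Z$ and infinitely divisible with no Lévy mass on $(0,\infty)$. Each of these laws also occurs as a limit along the full sequence.*

**Remark.** If $g$ is unbounded below, then $\lambda=0$. In particular, whenever the quantile is asymptotically normal, any joint limit has second coordinate $\kappa Z+S_\infty$.

Finally we return to fixed $F$ and $\alpha$, and consider two conditions.

**Assumption [A\*]:** There are $a_n>0$, $c_n\in\mathbb R$ and a non-decreasing $g:\mathbb R\to\mathbb R$ such that $a_n\big(Q(\alpha+x/\sqrt n)-c_n\big)\to g(x)$ for almost every $x$.

**Assumption [B\*]:** The function $x\mapsto\mathbb E\big[(q_\alpha-Y)^2\,1_{0\le q_\alpha-Y\le x}\big]$ is bounded, or is regularly varying at infinity with index $2-\gamma$ for some $\gamma\in(0,2]$.

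**Theorem 5.** *Fix $F$ and $\alpha$. The constants in (5) can be chosen to give a limit with non-degenerate marginals if and only if [A\*] holds with non-constant $g$ and [B\*] holds. With $W_1=\sqrt{\alpha(1-\alpha)}\,Z$, the limits are as follows.*

*a. Under [A\*] and [B],*
$$\big(a_n(\widehat q-c_n),\sqrt n(\widehat{es}-es_\alpha)\big)\Rightarrow\Big(g(W_1),\ W_2+\frac{Q(\alpha+)-q_\alpha}{\alpha}\,(W_1)_+\Big),$$
*where $(W_1,W_2)$ is centred normal with $\operatorname{Cov}(W_1,W_2)=(1-\alpha)(q_\alpha-es_\alpha)$ and $\operatorname{Var}W_2=\operatorname{Var}\big((q_\alpha-Y)_+/\alpha\big)$.*

*b. If [B] fails, then without any further assumption the estimators are asymptotically independent,*
$$\rho\Big((\widehat q,\widehat{es}),\ \big(Q(T),\,\widetilde h(\alpha)+\widetilde S\big)\Big)\to0, \tag{7}$$
*and $\sqrt n(\widehat{es}-d_n)$ is not tight for any $d_n$. If in addition [A\*] and [B\*] hold, the limit of (5) for suitable $b_n,d_n$ is $(g(W_1),S_\gamma)$, with $S_\gamma$ stable of index $\gamma$ and independent of $W_1$.*

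*c. If $P(Y<q_\alpha)=0$ and [A\*] holds, one may take $c_n=q_\alpha$, and then*
$$\big(a_n(\widehat q-q_\alpha),\,a_n\sqrt n(\widehat{es}-q_\alpha)\big)\Rightarrow\Big(g(W_1),\ \frac1\alpha\int_0^{W_1}g(x)\,dx\Big).$$

**Remark.** Theorem 4 of ZH is a special case of part a. Besides [B], they assume that $F$ is continuous and strictly increasing at $q_\alpha$, so that $F(q_\alpha)=\alpha$ and $Q(\alpha+)=q_\alpha$. Their Assumption [A] states that $\sqrt n\big(F(q_\alpha+t/a_n)-\alpha\big)\to\psi_\alpha(t)$ with $\psi_\alpha(\pm\infty)=\pm\infty$. Now
$$a_n\big(Q(\alpha+x/\sqrt n)-q_\alpha\big)\le t\iff x\le\sqrt n\big(F(q_\alpha+t/a_n)-\alpha\big).$$
Hence [A\*] holds with $c_n=q_\alpha$ and with $g$ the generalised inverse of $\psi_\alpha$.

**Remark.** We claim no novelty for the marginal statements in Theorem 5, which belong to the theory of Smirnov (1952), Stigler (1973) and Csörgő, Haeusler and Mason (1991). The theorem shows that marginal convergence already implies joint convergence, and that [B] is necessary for dependence in the limit.

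## 4 Numerical illustration: density with a root of order 2

Section 4.2 of ZH considers $\alpha=1/2$ and $F(x)=((x-1)^3+1)/2$ on $[0,2]$. In their simulations the ES approaches its normal limit only slowly. Theorem 3 identifies the reason.

Here $Q(u)=1+(2u-1)^{1/3}$ and $es_{1/2}=1/4$. Apart from the truncation in $T$,
$$n^{1/6}\big(Q(T)-1\big)=Z^{1/3},\qquad \sqrt n\Big(es_T-\frac14\Big)=\frac34\,\frac{Z+n^{-1/6}|Z|^{4/3}}{1+Z/\sqrt n}.$$
By the Berry–Esseen theorem, $\sqrt n\,\widetilde S$ is within $O(n^{-1/2})$ of $\sqrt{3/40}\,Z'$, where $Z'$ is an independent standard normal variable. Since $Z'$ has a bounded density, the denominator can be dropped at a further cost of $O(n^{-1/2})$. By (4), the law of $\big(n^{1/6}(\widehat q-1),\sqrt n(\widehat{es}-1/4)\big)$ is therefore within $O(n^{-1/2})$ of the law of
$$\Big(Z^{1/3},\ \tfrac34Z+\sqrt{3/40}\,Z'+\tfrac34\,n^{-1/6}|Z|^{4/3}\Big).$$
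The last term is positive, so the distance to the limit law is of exact order $n^{-1/6}$. The mean of this term is about $0.623\,n^{-1/6}$. The table compares it with the simulated means of $\sqrt n(\widehat{es}-1/4)$ in Table 2 of ZH, whose Monte Carlo standard error is about $0.01$.

| $n$ | $10^2$ | $10^3$ | $10^4$ | $5\cdot10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|---|---|
| $0.623\,n^{-1/6}$ | 0.29 | 0.20 | 0.13 | 0.10 | 0.09 | 0.06 |
| Simulation of ZH | 0.28 | 0.20 | 0.14 | 0.09 | 0.10 | 0.07 |

## 5 Conclusions and discussion

For every distribution and level, the empirical quantile affects the law of the empirical ES essentially through a shift. The worst-case error of this description is of order $(\log N/N)^{1/4}$, and under the assumptions of ZH it is $O(n^{-1/2})$. Conditions on $F$ are needed only to make the two ingredients of the approximation converge.

The lower bounds refer to decoupled laws, a class that contains all the limits in Theorem 4. The approximating law depends on $F$, so it is not by itself an inference procedure. We have treated a single level and independent observations. Dependent data would need a substitute for Proposition 1a.

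## 6 Proofs

Constants are absolute in Sections 6.1–6.3. In Sections 6.4 and 6.6 they may depend on $F$ and $\alpha$.

### 6.1 Proof of Proposition 1

Part a is the usual conditional description of uniform order statistics.

For b, let $u=\alpha+z\sqrt N/n$ with $|z|\le\sqrt N/2$. Then $nu(1-u)=N+z\sqrt N(1-\alpha-u)\ge N/2$. The Berry–Esseen theorem gives
$$P(B\le u)=P\big(\mathrm{Bin}(n,u)\ge n\alpha\big)=\Phi\Big(\frac{z\sqrt N}{\sqrt{nu(1-u)}}\Big)+O(N^{-1/2})=\Phi(z)+O(N^{-1/2}).$$
The remaining $z$ are covered by monotonicity.

The density $p(z)$ of $Z_B$ is proportional to $u^m(1-u)^{n-k}$. Differentiation gives $|(\log p)'(0)|\le N^{-1/2}$ and $-4\le(\log p)''\le0$ on $|z|\le\sqrt N/2$. On this interval we thus have $e^{-1/2-2z^2}\le p(z)/p(0)\le e^{1/2}$. Since $P(|Z_B|\le1)\ge c$ for large $N$, it follows that $c\le p(0)\le C$.

For c, note that b implies $\rho(B,T)\le C/\sqrt N$. Given $S$, the set $\{u:Q(u)\le x,\ h(u)+S\le y\}$ is an initial interval of $(0,1)$, and the claim follows. ∎

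### 6.2 General auxiliary results

Besides standard named inequalities, we use four published results.

**(R1)** (Arak, 1981.) Every sum of $m$ i.i.d. real random variables is within $\rho$-distance $Cm^{-2/3}$ of an infinitely divisible law.

**(R2)** (Petrov, 1975, Chapter V, Theorem 1, combined with Chapter III, Lemma 3.) If $X_1,X_2$ have characteristic functions $\varphi_1,\varphi_2$, then for every $\tau>0$
$$\rho(X_1,X_2)\le C\int_{-\tau}^\tau\frac{|\varphi_1(t)-\varphi_2(t)|}{|t|}\,dt+\frac C\tau\int_{-\tau}^\tau|\varphi_2(t)|\,dt.$$

**(R3)** (Feller, 1971, XVII.1–2.) Suppose that the sums of $m_n\to\infty$ independent copies of $\xi_n$ converge in distribution. Then $\xi_n\to0$ in probability, the limit is infinitely divisible, and its Lévy measure $\Pi$ satisfies $m_nP(\xi_n>x)\to\Pi(x,\infty)$ at continuity points $x>0$.

**(R4)** (Feller, 1971, XVII.5.) The partial sums of independent copies of a non-degenerate $\xi\ge0$ have a non-degenerate limit after affine norming if and only if $\mathbb E[\xi^21_{\xi\le x}]$ is regularly varying with index $2-\gamma$ for some $\gamma\in(0,2]$. The limit is then stable of index $\gamma$.

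The next lemma says that a suitably centred sum is insensitive to the number of its terms. For one term and centring at a quantile, an inequality of this kind is due to Zaitsev; see Arak and Zaitsev (1988, Chapter V, Theorem 4.1) and Zaitsev (2023). Centring at truncated means in uniform approximation goes back to Kolmogorov (1956) and Le Cam (1965). We need one centring that works for a whole range of sample sizes, and give a direct proof.

**Lemma 6.** *Let $\xi:(0,1)\to\mathbb R$ be non-decreasing, and let $\ell\ge2$ and $m\ge2\ell$ be integers. Put $\nu=\mathbb E\xi([V]_\ell)$ and $S_j=\sum_{i\le j}(\xi(V_i)-\nu)$. Then*
$$\rho(S_{m-j},S_m)\le15\sqrt{\ell/m},\qquad 0\le j\le2\ell.$$

*Proof.* Let $1\le j\le2\ell$. We first show that
$$\min\big\{P(S_j\ge0),P(S_j\le0)\big\}\ge\frac{j}{448\,\ell}. \tag{8}$$
Put $\zeta_i=\xi([V_i]_\ell)-\nu$, $s^2=\mathbb E\zeta_1^2$ and $W=\zeta_1+\dots+\zeta_j$. The largest and the smallest value of $\zeta_1$ each have probability at least $1/\ell$. Hence $\zeta_1^2\le\ell s^2$, and
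$$\mathbb EW^4\le j\ell s^4+3j^2s^4\le7j\ell s^4.$$
Suppose $s>0$. We have $\mathbb EW_+=\mathbb E|W|/2$, and Hölder's inequality gives $(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4$. By the Cauchy–Schwarz inequality,
$$P(W\ge0)\ge\frac{(\mathbb EW_+)^2}{\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac j{28\,\ell}.$$
If $s=0$, this lower bound is trivial.

The events $\{W\ge0\}$ and $\{\min_{i\le j}V_i\ge1/\ell\}$ are increasing in $(V_1,\dots,V_j)$, so they are positively correlated by Harris' inequality. The second has probability at least $(1-1/\ell)^{2\ell}\ge1/16$. On their intersection $S_j\ge W\ge0$. This proves the bound for $P(S_j\ge0)$, and the other bound in (8) is symmetric.

Now fix $y$ and let $G(x)=P(S_{m-j}\le y-x)$, so that $\mathbb EG(S_j)=P(S_m\le y)$. Choose $\lfloor m/j\rfloor$ disjoint blocks of $j$ of the variables $V_1,\dots,V_m$. The conditional expectations of $1_{S_m\le y}$ given the single blocks are independent copies of $G(S_j)$. After centring they are projections onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\lfloor m/j\rfloor\operatorname{Var}G(S_j)\le1/4$, and so $\operatorname{Var}G(S_j)\le j/(2m)$.

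As $G$ is monotone, $|G(S_j)-\mathbb EG(S_j)|\ge|G(0)-\mathbb EG(S_j)|$ holds on one of the two events in (8). Therefore
$$\big(P(S_{m-j}\le y)-P(S_m\le y)\big)^2\le\frac{448\,\ell}{j}\cdot\frac j{2m}=\frac{224\,\ell}m.\qquad∎$$

### 6.3 Proof of Theorem 2

We may assume that $N$ is large. Note that $2\ell\le m/2$ and $\nu\le Q(\alpha_0)$. Define
$$f(s)=\begin{cases}0,&s\le\alpha_0,\\ Q(s)-\nu,&\alpha_0<s<1,\\ \infty,&s\ge1.\end{cases}$$
Then $f$ is non-negative and non-decreasing. The formula $h(u)=\nu+\int_0^1f(uv)\,dv$ agrees with (2) and extends $h$ to a non-decreasing function on $\mathbb R$, possibly infinite for $u\ge1$.

**Step 1** *Separating the lower tail.*

Let $M=\#\{i:U_i\le\alpha_0\}$ and $E=\{m-2\ell\le M\le m\}$. The variable $M$ is binomial with mean $n\alpha-\ell$ and variance at most $N+\ell$, and $E$ contains $\{|M-\mathbb EM|\le\ell-1\}$. By Bernstein's inequality,
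$$P(E^c)\le2\exp\Big(-\frac{(\ell-1)^2}{2N+3\ell}\Big)\le N^{-1/4}. \tag{9}$$
Put
$$R=\nu+\frac1{n\alpha}\int_0^{n\alpha}f(U_{\lceil t\rceil:n})\,dt.$$
On $E$, formula (1) reads
$$\widehat{es}=R+\frac1{n\alpha}\sum_{i:\,U_i\le\alpha_0}\big(Q(U_i)-\nu\big).$$
Condition on $(U_i\vee\alpha_0)_{i\le n}$. This determines $M$ and $R$, and on $E$ it also determines $B$. The last sum is then distributed as the sum $S_M$ of Lemma 6 for $\xi(v)=Q(\alpha_0v)$. By the lemma it may be replaced on $E$ by $S_m=n\alpha S$. Thus
$$\rho\big((\widehat q,\widehat{es}),(Q(B),R+S)\big)\le15\sqrt{\ell/m}+P(E^c). \tag{10}$$

**Step 2** *Converting the fluctuations near the quantile into a change of level.*

Let $i_0=m-2\ell$ and
$$\eta=\sup_{i_0\le t\le n\alpha}\Big|\frac{n\alpha\,U_{\lceil t\rceil:n}}{tB}-1\Big|.$$
By Proposition 1a, $\eta$ is independent of $B$. The variables $\Gamma_i=kU_{i:n}/(iB)$ form a martingale as $i$ decreases from $k$, with $\Gamma_k=1$ and $\operatorname{Var}\Gamma_i=(k-i)/(i(k+1))$. Doob's inequality gives $\mathbb E\max_{i_0\le i\le k}(\Gamma_i-1)^2\le C\ell/k^2$. Since $n\alpha\lceil t\rceil/(kt)=1+O(1/k)$ for $i_0\le t\le n\alpha$, we obtain
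$$\mathbb E\eta\le C\sqrt\ell/k. \tag{11}$$

On $E$ we claim that, for all $0<t\le n\alpha$,
$$f\Big((1-\eta)\frac{Bt}{n\alpha}\Big)\le f(U_{\lceil t\rceil:n})\le f\Big((1+\eta)\frac{Bt}{n\alpha}\Big).$$
For $t\ge i_0$ this follows from the definition of $\eta$. For $t<i_0$ the first two terms vanish, because their arguments are at most $U_{i_0:n}\le\alpha_0$. Integrating over $t$ gives
$$h\big((1-\eta)B\big)\le R\le h\big((1+\eta)B\big)\qquad\text{on }E,$$
and $h(B)$ lies between the same bounds.

Fix $y$ and put $u_y=\sup\{u:h(u)\le y\}$. Suppose that $E$ occurs and exactly one of $R$ and $h(B)$ is at most $y$. Then $h((1-\eta)B)\le y<h((1+\eta)B)$, and so $|B-u_y|\le\eta B$. By independence, Proposition 1b and (11),
$$P(|B-u_y|\le\eta B)\le P(B>2\alpha)+P(|B-u_y|\le2\alpha\eta)\le C\,\frac{1+n\alpha\,\mathbb E\eta}{\sqrt N}\le C\sqrt{\ell/N}.$$
The bound does not depend on $y$. Conditioning on $S$ yields
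$$\rho\big((Q(B),R+S),(Q(B),h(B)+S)\big)\le C\sqrt{\ell/N}+P(E^c). \tag{12}$$

**Step 3** *Conclusion of part a.*

Combine (9), (10), (12) and Proposition 1c, using $m\ge N-1$ and $\sqrt{\ell/N}\le C(\log N/N)^{1/4}$. By (R1), replacing $S$ by an infinitely divisible variable adds at most $Cm^{-2/3}$.

**Step 4** *The lower bound.*

Let $s=\frac15\sqrt{\log N}$, $L=s\sqrt N$ and $u_0=\alpha-L/n$. Take
$$Q(u)=(1+u/n)\,1_{u>u_0}.$$
Suppose that a decoupled pair $(g(Z),H(Z)+S')$ is at distance $\delta$ from $(\widehat q,\widehat{es})$. Put $\varepsilon=\sqrt{L/N}=5^{-1/2}(\log N/N)^{1/4}$. We must show $\delta\ge c\varepsilon$, so we may assume $\delta\le\varepsilon$.

We first show that $S'$ is nearly constant. By Proposition 1b,
$$\pi:=P(B\le u_0)\ge ce^{-2(s+1)^2}\ge N^{-1/8}.$$
Both $\{\widehat q=0\}$ and $\{\widehat q=\widehat{es}=0\}$ have probability $\pi$. Hence
$$\pi-4\delta\le P\big(g(Z)=0,\ H(Z)+S'=0\big)\le(\pi+4\delta)\max_xP(S'=x).$$
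So there is an $x_0$ with $P(S'\ne x_0)\le8\delta/\pi\le8\varepsilon N^{1/8}$, and this bound tends to zero as $N\to\infty$.

Next we show that the true pair is not concentrated on a monotone curve. For $i=1,2$ let
$$I_i=\big(\alpha+(i-1)\sqrt L/n,\ \alpha+i\sqrt L/n\big].$$
Proposition 1b gives $c\varepsilon\le P(B\in I_i)\le C\varepsilon$. Given $B=u\in I_1\cup I_2$, we have $J\le n\alpha\,\widehat{es}\le J+2$, where $J\sim\mathrm{Bin}(m,1-u_0/u)$. This binomial law has mean $L+O(\sqrt L)$ and variance $L(1+o(1))$. By the Berry–Esseen theorem, $\{J>L\}$ and $\{J\le L-2\}$ each have conditional probability at least $c$. With $y=L/(n\alpha)$, the rectangles
$$Q(I_1)\times(y,\infty)\qquad\text{and}\qquad Q(I_2)\times(-\infty,y]$$
therefore each have probability at least $c\varepsilon$ under the law of $(\widehat q,\widehat{es})$.

The interval $Q(I_1)$ lies strictly to the left of $Q(I_2)$. So the monotone curve $z\mapsto(g(z),H(z)+x_0)$ misses one of the rectangles, say the $i$-th. The decoupled law gives this rectangle probability at most
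$$P(S'\ne x_0)\,P\big(g(Z)\in Q(I_i)\big)\le8\varepsilon N^{1/8}(C\varepsilon+4\delta)=o(\varepsilon).$$
Thus $4\delta\ge c\varepsilon-o(\varepsilon)$, uniformly in $\alpha$. This proves part b. ∎

### 6.4 Proof of Theorem 3

**Step 1** *The truncated observations.*

Since $P(Y<q_\alpha)>0$ and $Q$ is left-continuous, there are $0<s_1<s_2<\alpha$, with $s_2>\alpha/2$, such that $Q$ is not almost everywhere constant on $[s_1,s_2]$. Let $I=[s_2,(1+\alpha)/2]$, and take $n$ so large that $w<s_1/2$. Put
$$\sigma^2=1+\int_w^\alpha Q(s)^2\,ds.$$
For $u\in I$ let $X^u=Q(w+(u-w)V)-\widetilde h(u)$. This variable is centred and satisfies $|X^u|\le C\sqrt n$. Denote its characteristic function by $\varphi_u$, and the sum of $j$ independent copies by $\Sigma_j(u)$. All bounds below are uniform in $u\in I$.

The function $Q$ is bounded on $[s_1,(1+\alpha)/2]$. Hence $\widetilde h(u)^2$ and $\operatorname{Var}X^u$ are at most $C\sigma^2$. Conversely,
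$$\operatorname{Var}X^u\ge\int_{s_1}^{s_2}\big(Q(s)-\widetilde h(u)\big)^2ds\ge c\big(1+\widetilde h(u)^2\big),\qquad \sigma^2\le C+\operatorname{Var}X^u+\widetilde h(u)^2.$$
So $c\sigma^2\le\operatorname{Var}X^u\le C\sigma^2$. Further, for a fixed small $\tau>0$ and $|t|\le\tau$,
$$1-|\varphi_u(t)|^2\ge\int_{s_1}^{s_2}\!\!\int_{s_1}^{s_2}\big(1-\cos t(Q(s)-Q(s'))\big)\,ds\,ds'\ge ct^2. \tag{13}$$

We claim that for $m/2\le j\le m$,
$$\int_{-\tau}^\tau(1+\sqrt n|t|)\,|\varphi_u(t)|^{j-1}\,dt\le\frac C{\sigma\sqrt n}. \tag{14}$$
Let $j'=\lfloor j/4\rfloor$, and let $D$ be the difference of two independent copies of $\Sigma_{j'}(u)$. By (13), the integral is at most
$$C\int_{\mathbb R}|\varphi_u(t)|^{2j'}e^{-cnt^2}\,dt=\frac{C'}{\sqrt n}\,\mathbb E\exp\Big(-\frac{D^2}{4cn}\Big).$$
The summands of $D$ are bounded by $C\sqrt n$, and $\operatorname{Var}D\ge cn\sigma^2$. By the Berry–Esseen theorem, $D$ is within $\rho$-distance $C/\sigma$ of a centred normal variable with the same variance. For that normal variable the last expectation is at most $C/\sigma$. As $x\mapsto e^{-x^2/(4cn)}$ has total variation 2, (14) follows.

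**Step 2** *Dependence on the level.*

Write $x=Q(u)-\widetilde h(u)$, so that $|x|\le C\sigma$. Both $\widetilde h(u)$ and $\varphi_u(t)$ are absolutely continuous in $u$. Almost everywhere, $\widetilde h'(u)=x/(u-w)$ and
$$(u-w)\,\partial_u\varphi_u(t)=\big(e^{itx}-1-itx\big)+(1+itx)\big(1-\varphi_u(t)\big).$$
Since $|1-\varphi_u(t)|\le C\min(\sigma|t|,\sigma^2t^2)$, we obtain
$$|\varphi_u(t)-\varphi_\alpha(t)|\le C\sigma^2t^2|u-\alpha|.$$
For real $b$ it follows that
$$\big|e^{itb}\varphi_u^j-\varphi_\alpha^j\big|\le Cn\sigma^2t^2|u-\alpha|\big(|\varphi_u|^{j-1}+|\varphi_\alpha|^{j-1}\big)+|tb|\,|\varphi_\alpha|^j.$$
Then (R2) and (14) give, for $m/2\le j\le m$,
$$\rho\big(\Sigma_j(u)+b,\ \Sigma_j(\alpha)\big)\le C\Big(\sigma|u-\alpha|+\frac{1+|b|}{\sigma\sqrt n}\Big). \tag{15}$$

**Step 3** *The large losses, and conclusion of part a.*

Condition on $B=u\in I$ and use Proposition 1a. The number $K$ of indices $i\le m$ with $uV_i\le w$ is $\mathrm{Bin}(m,w/u)$. Let $L_K$ be the sum of $Q(uV_i)-\widetilde h(\alpha)$ over these indices. Given $K$, its law does not depend on $u$, and it is independent of the sum of the remaining terms. Hence
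$$n\alpha\big(\widehat{es}-\widetilde h(u)\big)\overset d=L_K+\Sigma_{m-K}(u)+b_K,$$
where
$$b_K=\vartheta\big(Q(u)-\widetilde h(u)\big)-K\big(\widetilde h(u)-\widetilde h(\alpha)\big),\qquad |b_K|\le C\sigma\big(1+K|u-\alpha|\big).$$
In the same way, $n\alpha\widetilde S\overset d=L_K+\Sigma_{m-K}(\alpha)$ with $K\sim\mathrm{Bin}(m,w/\alpha)$.

By Pinsker's inequality the two binomial laws are at total variation distance at most $C\sqrt{nw}\,|u-\alpha|$. Under either law, $\mathbb EK\le Cnw$ and $P(K>m/2)\le Cw$. By (15), the conditional law of $\widehat{es}$ given $B=u$ and the law of $\widetilde h(u)+\widetilde S$ are thus at distance at most
$$C\Big((\sqrt{nw}+\sigma)|u-\alpha|+w+\frac{1+nw|u-\alpha|}{\sqrt n}\Big).$$
We integrate over $u$, using $\mathbb E|B-\alpha|\le C/\sqrt n$ and $P(B\notin I)\le C/\sqrt n$, and then apply Proposition 1c. The left side of (3) is at most $C(\sqrt w+\sigma/\sqrt n)$. Since $nw+\sigma^2\le C(1+\mathbb E\min(Y_-^2,n))$, this proves (3). The infinitely divisible version follows from (R1).

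Under [B] the same proof works with $w=0$ and $K=0$. The bound $|X^u|\le C\sqrt n$ was used only for (14). As $\sigma$ is now constant, (14) follows directly from (13). This proves (4).

For later use we note that (15) with $u=\alpha$ also gives
$$\rho\big(n\alpha\widetilde S+b,\ n\alpha\widetilde S\big)\le C\Big(w+\frac{1+|b|}{\sigma\sqrt n}\Big). \tag{16}$$

**Step 4** *The distribution for part b.*

For a rapidly increasing sequence of integers $n_j$, put
$$D_j=\sqrt{n_j}\,(\log n_j)^3,\qquad p_j=n_j^{-r/2}(\log n_j)^{-7}.$$
Choose the sequence so that $\sum_jp_j<\alpha/2$, $\sum_j1/\log n_j<\infty$, $D_{j-1}\le\log n_j$ and $\sum_{i>j}p_i\le n_j^{-3}$. Let $F$ have mass $p_j$ at $-D_j$, and spread the remaining mass uniformly over $(0,1)$. Then $\mathbb E|Y|^r<\infty$, because $p_jD_j^r\le1/\log n_j$.

Let $n=n_j$ be large. Put $p=\sum_{i\ge j}p_i\sim p_j$, $D=D_j-D_{j-1}$ and $K=\#\{i:U_i\le p\}$. Let $\widehat{es}^{\,\circ}$ be the estimator computed from the observations $X_i\vee(-D_{j-1})$.

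With probability at least $1-n^{-2}$ no observation is below $-D_j$. If also $B>p$, then $n\alpha\,\widehat{es}=n\alpha\,\widehat{es}^{\,\circ}-DK$. Changing one observation changes $n\alpha\,\widehat{es}^{\,\circ}$ by at most $2\log n$. By McDiarmid's inequality, the variable $e=n\alpha(\widehat{es}-\mathbb E\,\widehat{es}^{\,\circ})/D$ therefore satisfies
$$P\big(B>p,\ |e+K|\ge1/8\big)\le2n^{-2}. \tag{17}$$

Given $B=u>p$, we have $K\sim\mathrm{Bin}(m,p/u)$. Put $k_0=\lceil np\rceil$ and $\beta=\min\{np,(np)^{-1/2}\}$. Note that $k_0=o(\sqrt n)$, and that $np\to\infty$ if $r<2$ while $np\to0$ if $r=2$. Uniformly for $\alpha\le u\le\alpha+7/\sqrt n$,
$$c\beta\le P(K=k_0\mid B=u)\le C\beta,\qquad \frac d{du}P(K\ge k_0\mid B=u)=-\frac{k_0}u\,P(K=k_0\mid B=u).$$
The bounds follow from the local limit theorem if $r<2$, and by direct calculation if $r=2$.

For $i=0,1,2,3$ let
$$I_i=\Big[\alpha+\frac{2i}{\sqrt n},\ \alpha+\frac{2i+1}{\sqrt n}\Big],\qquad \pi_i=P(K\ge k_0\mid B\in I_i).$$
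Then $P(B\in I_i)\ge c$, and
$$\pi_1-\pi_2\ge c\,k_0\beta/\sqrt n,\qquad \pi_0-\pi_3\le Ck_0\beta/\sqrt n=o(\beta). \tag{18}$$

**Step 5** *Conclusion of part b.*

Suppose that a decoupled pair $(g(Z),H(Z)+S')$ is at distance $\delta$ from $(\widehat q,e)$. We may assume that $\delta$ is small. Let $G_i$ be the distribution function of $e$ given $B\in I_i$, that is, given $\widehat q\in Q(I_i)$. Let $G_i'$ be that of $H(Z)+S'$ given $g(Z)\in Q(I_i)$. Then $\sup|G_i-G_i'|\le C\delta$.

The sets $E_i=g^{-1}(Q(I_i))$ are non-empty intervals in increasing order. Put $b_1=\inf_{E_1}H$, $b_2=\sup_{E_2}H$ and $d=b_2-b_1\ge0$. Monotonicity of $H$ gives
$$G_1'(y)\le P(S'\le y-b_1)\le G_0'(y),\qquad G_3'(y+d)\le P(S'\le y-b_1)\le G_2'(y+d).$$
Hence, for all $y$,
$$G_1(y)\le G_2(y+d)+C\delta,\qquad G_3(y+d)\le G_0(y)+C\delta. \tag{19}$$
By (17), up to errors of order $n^{-2}$,
$$G_i(-k_0+\tfrac14)=G_i(-k_0+\tfrac34)=\pi_i,\qquad G_0(-k_0-\tfrac14)\le\pi_0-c\beta.$$

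If $d\le1/2$, the first inequality in (19) at $y=-k_0+1/4$ gives $\pi_1-\pi_2\le C(\delta+n^{-2})$. If $d>1/2$, the second inequality at $y=-k_0-1/4$ gives $c\beta-(\pi_0-\pi_3)\le C(\delta+n^{-2})$. In both cases (18) yields
$$\delta\ge c\,\frac{k_0\beta}{\sqrt n}\ge c\,\frac{\min(np,\sqrt{np})}{\sqrt n}\ge c\,n^{-r/4}(\log n)^{-7}.\qquad∎$$

### 6.5 Proof of Theorem 4

**Step 1** *Necessity.*

Work along a subsequence on which (5) converges. The objects $Q,f,h,\nu,S$ now refer to $F_n$ and $\alpha_n$. By Theorem 2, the pair $(g_n(Z),H_n(Z)+S_n^*)$ has the same limit, where
$$g_n(z)=a_n\big(Q(u_n(z))-c_n\big),\quad H_n(z)=b_n\big(h(u_n(z))-h(\alpha)\big),\quad S_n^*=b_n\big(S+h(\alpha)-d_n\big).$$
Convergence in distribution is equivalent to almost everywhere convergence of quantile functions. So $g_n\to g$ almost everywhere, with $g$ non-decreasing and non-constant.

The variable $H_n(Z)$ has median 0 and is independent of $S_n^*$. Hence $P(|S_n^*|>x)\le2P(|H_n(Z)+S_n^*|>x)$. It follows that $S_n^*$ is tight, and then so is $H_n(Z)$. By monotonicity, $(H_n)$ is bounded on compact sets.

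Almost everywhere, $u^2h'(u)=\phi(u):=uf(u)-\int_0^uf(s)\,ds\ge0$. For $\alpha_0<u<u'$,
$$u\big(Q(u')-Q(u)\big)\le\phi(u')-\phi(u)\le u'\big(Q(u')-Q(u)\big).$$
Uniformly for $z$ in a compact set, $u_n(z)/\alpha\to1$ and eventually $u_n(z)>\alpha_0$. Define
$$\phi_n(z)=\frac{b_n\sqrt N}{n\alpha^2}\,\phi(u_n(z)),\qquad \lambda_n=\frac{b_n\sqrt N}{n\alpha\,a_n}.$$
Then, uniformly on compact sets,
$$H_n'=(1+o(1))\,\phi_n,\qquad \phi_n(z')-\phi_n(z)=(1+o(1))\,\lambda_n\big(g_n(z')-g_n(z)\big).$$
As $\phi_n$ is non-negative and non-decreasing, the first relation gives $\phi_n(z)\le(1+o(1))(H_n(z+1)-H_n(z))$. So $(\phi_n)$ is bounded on compact sets. Since $g$ is non-constant, the second relation shows that $(\lambda_n)$ is bounded.

Along a further subsequence we thus have $\lambda_n\to\lambda\ge0$, $\phi_n\to\kappa+\lambda g\ge0$ almost everywhere, and $S_n^*\Rightarrow S_\infty$. By dominated convergence, $H_n(z)\to\int_0^z(\kappa+\lambda g)$.

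It remains to identify $S_\infty$. Write $S_n^*$ as a sum of $m$ i.i.d. terms, each equal to $b_n(n\alpha)^{-1}Q(\alpha_0V_i)$ plus a constant. By (R3), $S_\infty$ is infinitely divisible and the medians of these terms tend to 0. Moreover,
$$Q(\alpha_0)-Q(\alpha_0/2)\le2\big(Q(\alpha_0)-\nu\big)\le2f(\alpha)\le2\phi(\alpha)/\alpha_0.$$
So each term exceeds its median by at most $2(\alpha/\alpha_0)\phi_n(0)/\sqrt N\to0$. By (R3) there is no Lévy mass on $(0,\infty)$.

**Step 2** *Sufficiency.*

We may take $g$ left-continuous. Suppose first that $g$ is bounded, $\lambda>0$, and $S_\infty$ is compound Poisson with intensity $\chi$ and negative jumps. Let $Q_0$ be the quantile function of the jumps. For large $n$ define $F_n$ by
$$Q(u)=\begin{cases}Q_0(nu/\chi),&u\le\chi/n,\\ 0,&\chi/n<u\le\alpha_0,\\ N^{-1/2}\Big(\kappa+\lambda g\big(n(u-\alpha)/\sqrt N\big)\Big),&u>\alpha_0.\end{cases}$$
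Since $n\alpha_0/\ell\to\infty$, eventually $\nu=0$. Since $m/(n\alpha_0)\to1$, the Poisson limit theorem gives $n\alpha S\Rightarrow S_\infty$. On $\{|Z|<\ell/\sqrt N\}$,
$$\frac{\sqrt N\,Q(T)-\kappa}\lambda=g(Z),\qquad n\alpha\,h(T)=\frac\alpha T\int_{-\ell/\sqrt N}^Z\big(\kappa+\lambda g(z)\big)\,dz.$$
The integral is $O(\sqrt{\log N})$, and $\alpha/T=1+O_P(N^{-1/2})$. Hence $n\alpha(h(T)-h(\alpha))\to\int_0^Z(\kappa+\lambda g)$ in probability. By Theorem 2, the law of (6) is a limit of (5) along the full sequence.

The set of such limits is closed under shifts and, by a diagonal argument, under weak convergence. Every admissible $S_\infty$ is a weak limit of shifted compound Poisson variables with negative jumps. For general $g$, use the truncations $\max(-j,\min(g,j))$ and let $j\to\infty$. If $\lambda>0$, these preserve $\kappa+\lambda g\ge0$ for large $j$. If $\lambda=0$, also replace $(\kappa,\lambda)$ by $(\kappa+j^{-1},j^{-2})$. This yields all laws of the form (6). ∎

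### 6.6 Proof of Theorem 5

For every value of $Z$ we have $T=\alpha+W_1/\sqrt n$ for large $n$. Under [A\*], therefore, $a_n(Q(T)-c_n)\to g(W_1)$ almost surely. Conversely, if $a_n(\widehat q-c_n)$ converges in distribution, then so does $a_n(Q(T)-c_n)$, and convergence of the quantile functions gives [A\*]. So the first coordinate has a non-degenerate limit exactly when [A\*] holds with non-constant $g$.

*Part a.* We may replace $(\widehat q,\widehat{es})$ by $(Q(T),es_T+\widetilde S)$ with $w=0$. If $P(Y<q_\alpha)>0$, this is (4). Otherwise it follows from Theorem 2, because then $h(u)=es_u$ and $S=\widetilde S=0$.

At $\alpha$, the function $u\mapsto es_u$ has left derivative $(q_\alpha-es_\alpha)/\alpha$ and right derivative $(Q(\alpha+)-es_\alpha)/\alpha$. By the central limit theorem, $\sqrt n\,\widetilde S\Rightarrow W'$, a centred normal variable with variance $\operatorname{Var}Q(\alpha V)/\alpha$, independent of $W_1$. The claimed convergence follows with $W_2=(q_\alpha-es_\alpha)W_1/\alpha+W'$. The covariance is as stated, and
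$$\operatorname{Var}W_2=\frac{(1-\alpha)(q_\alpha-es_\alpha)^2+\operatorname{Var}Q(\alpha V)}\alpha=\operatorname{Var}\big((q_\alpha-Y)_+/\alpha\big).$$
If $P(Y<q_\alpha)>0$, then $W'$ is non-degenerate, and hence so is the second marginal.

*Part b.* If [B] fails, then $P(Y<q_\alpha)>0$, $w\to0$ and $\sigma\to\infty$. Let $\mu=1+\int_w^\alpha|Q(s)|\,ds$. Splitting the integral at $\varepsilon$ gives $\mu\le C_\varepsilon+\sqrt\varepsilon\,\sigma$ for every small $\varepsilon>0$. So $\mu=o(\sigma)$.

On $I$ we have $|\widetilde h'|\le C\mu$, and thus $n\alpha|\widetilde h(T)-\widetilde h(\alpha)|\le C\mu\sqrt n\,|Z|$ on $\{T\in I\}$. Conditioning on $Z$ and using (16), we get
$$\rho\Big(\big(Q(T),\widetilde h(T)+\widetilde S\big),\big(Q(T),\widetilde h(\alpha)+\widetilde S\big)\Big)\le P(T\notin I)+C(w+\mu/\sigma)\to0.$$
Together with (3) this proves (7). By (16), for each fixed $x>0$ the probability that $\sqrt n\,\widetilde S$ lies in an interval of length $x$ tends to zero uniformly over such intervals. This excludes tightness.

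The second coordinate in (7) is an affine function of $\sum_{i\le m}(q_\alpha-Q(\alpha V_i))$, and $m$ runs through all large integers. By (R4) it has a non-degenerate limit after norming exactly when [B\*] holds, and that limit is stable of index $\gamma$. Independence in the limit follows from (7).

*Part c.* Here $Q=q_\alpha$ on $(0,\alpha]$. Applying [A\*] at some $x<0$ shows that $a_n(q_\alpha-c_n)$ converges. So we may take $c_n=q_\alpha$, and then $g=0$ on $(-\infty,0)$. Theorem 2 applies with $S=0$ and $h(u)=es_u$. By dominated convergence, almost surely
$$a_n\sqrt n\,(es_T-q_\alpha)=\frac1T\int_0^{\sqrt n(T-\alpha)}a_n\big(Q(\alpha+x/\sqrt n)-q_\alpha\big)\,dx\to\frac1\alpha\int_0^{W_1}g(x)\,dx.$$
This limit is non-degenerate if $g$ is non-constant.

Parts a–c cover all distributions and show that the two conditions are sufficient. The necessity of [A\*] was shown at the start of the proof. Finally, [B\*] is automatic under [B], and it is necessary by part b when [B] fails. ∎
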